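# On the advantage of overlapping clusters that are connected or cohesive

Claude

*Autonomous unpublished manuscript*

**Abstract**

Khandekar, Kortsarz and Mirrokni showed that overlapping clusters of bounded volume can have polynomially smaller maximum conductance than disjoint ones. In their example, every cluster borrows its volume from one common core. We ask how much of this advantage remains when the overlapping clusters must hold together. We consider *connected* clusters and *cohesive* clusters, where a cluster is cohesive if none of its subsets has smaller conductance. The competing partition may exceed the volume budget by a factor of 3, and its parts need not be connected.

For cohesive clusters in $n$-vertex graphs, the worst-case advantage is $\Theta(\log n)$. We also determine it, up to absolute constants, in terms of the overlap and a parameter that relaxes cohesion. The logarithm becomes a polynomial as soon as cohesion is relaxed by a constant factor.

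We then find the order of the advantage in every minor-closed class of edge-weighted graphs. For arbitrary clusters, it is bounded exactly when the class excludes a planar graph. For connected clusters, it is bounded exactly when the class excludes an apex graph. For cohesive clusters, it is bounded exactly when the class excludes some graph.

## 1 Introduction

Overlapping clusters are used to describe communities in networks and to distribute graph computations among machines [2]. Khandekar, Kortsarz and Mirrokni [8] asked whether overlap provably lowers conductance when each cluster has bounded volume. They found that it gains only a constant factor for the sum of conductances, but can gain a factor $\Omega(n^{2/3})$ for the maximum.

**Where the gap comes from.** Their graph is a clique next to an expander. Each cluster consists of the whole clique and one vertex of the expander. That vertex has no neighbor in the cluster, and removing it improves the cluster. The authors acknowledge that the example may look unnatural. They give a connected example with a smaller gap, and they expect that more representative examples have the same gap as the first one.

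**Clusters that hold together.** We test this expectation against two requirements on a cluster:

– It is *connected*.

– It is *cohesive*: discarding some of its members cannot lower its conductance. These are the clusters that the flow-based improvement method of Lang and Rao [9] cannot improve.

In general graphs, connectivity does not reduce the worst-case gap, while cohesion reduces it from linear to logarithmic. In planar graphs, connectivity already reduces it to a constant.

### 1.1 Problem Formulation

Let $G=(V,E)$ have $n$ vertices, positive edge weights $w_e$, and no isolated vertex. For disjoint sets $X,Y$, let $w(X,Y)$ be the weight of the edges between them. Write $\deg(v)$ for the weighted degree, $\mathrm{vol}(S)=\sum_{v\in S}\deg(v)$ for the volume, and $\delta(S)=w(S,V\setminus S)$ for the *boundary* of $S$. The conductance of $S$ is
$$\phi(S)=\frac{\delta(S)}{\min\{\mathrm{vol}(S),\mathrm{vol}(V\setminus S)\}}.$$
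As in [8], we are given a budget $B<\mathrm{vol}(V)/12$. Thus $\phi(S)=\delta(S)/\mathrm{vol}(S)$ whenever $\mathrm{vol}(S)\le 3B$.

A *cover* is a family of sets of volume at most $B$, called *clusters*, whose union is $V$. Its *overlap* is the largest number of clusters containing one vertex. The *value* of a cover or partition is the largest conductance of a member.

The *advantage* of a cover of value $\phi>0$ is $\psi/\phi$, where $\psi$ is the least value of a partition of $V$ into sets of volume at most $3B$. The parts are subject to no other condition. (If $\phi=0$, then $\psi=0$ by Lemma 2.2.)

The *cut weight* of a partition is the weight of the edges joining different parts. Some part always has conductance at least twice the cut weight divided by $\mathrm{vol}(V)$.

**Definition 1.1** Let $1\le\lambda<\infty$. A cluster $S$ is *$\lambda$-cohesive* if every $T\subseteq S$ satisfies
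$$w(T,V\setminus S)\le \lambda\, w(T,S\setminus T)+\phi(S)\,\mathrm{vol}(T). \tag{1}$$

For $\lambda=1$, inequality (1) rearranges to $\delta(S\setminus T)\ge\phi(S)\,\mathrm{vol}(S\setminus T)$. So 1-cohesive means cohesive. The components of a cohesive cluster are cohesive and have the same conductance, so cohesion is effectively stronger than connectivity.

An *apex graph* is a graph that becomes planar after deleting at most one vertex.

### 1.2 Related work

**Uncrossing.** The closest results are the gap examples and the min-sum uncrossing lemma of [8]. Svitkina and Tardos [14] used uncrossing for min-max cut problems. Bansal et al. [3] turn a nearly uniform cover into a partition by processing the clusters in random order and then repairing parts with a large boundary. We use both of these steps. Their analysis bounds the cut weight by the average boundary of the clusters, scaled by how well each vertex is covered. For an arbitrary cover, such estimates lose a factor linear in the overlap. Our analysis instead uses inequality (1). Other conditions tying the boundary of a cluster to its interior appear in expander decompositions [7], where the clusters are disjoint.

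**Separators.** Separators made of a few root paths of a spanning tree go back to Lipton and Tarjan [10]. Eppstein [5] showed that excluding an apex graph is exactly what makes treewidth bounded in terms of diameter. A recent preprint [15] bounds the weighted treewidth of apex-minor-free graphs in terms of covers by balls. Our separators must be assembled from the given clusters, and the paths that these supply need not form a tree. The passage from separators to many small pieces follows the idea of Frederickson's divisions [6].

### 1.3 Our results

**Theorem 1.1** *Fix a minor-closed class. The largest advantage of a cover, over the graphs of the class with at most $n$ vertices, all edge weights and all budgets, is given by Table 1. The hidden constants may depend on the class. The lower bounds persist if the parts may have volume $\beta B$, for any constant $\beta\ge3$.*

| the class | arbitrary clusters | connected clusters | cohesive clusters |
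|---|---|---|---|
| excludes a planar graph | $O(1)$ | $O(1)$ | $O(1)$ |
| contains all planar graphs, excludes an apex graph | $\Theta(\sqrt n)$ | $O(1)$ | $O(1)$ |
| contains all apex graphs, excludes some graph | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ | $O(1)$ |
| contains all graphs | $\Theta(n)$ | $\Theta(n)$ | $\Theta(\log n)$ |

Table 1: The worst-case advantage of overlap for min-max conductance.

The polynomial entries are simple and appear in Section 2. The main work lies in the constant entries of the two middle rows (Section 3) and in the logarithmic entry (Section 4). The logarithmic upper bound follows from a more precise statement. Put
$$h_\lambda(r)=\sum_{j=1}^r j^{-1/\lambda}.$$

**Theorem 1.2** *Let $\lambda\ge1$ and $r\ge2$. A cover of overlap at most $r$ by $\lambda$-cohesive clusters has advantage at most $9h_\lambda(r)$. Conversely, for every $\beta\ge3$, some weighted graph has such a cover of value $\phi>0$ for which every partition into sets of volume at most $\beta B$ has value at least $h_\lambda(r)\phi/100$.*

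The worst-case advantage is therefore $\Theta(\log r)$ for $\lambda=1$ and $\Theta(r^{1-1/\lambda})$ for every fixed $\lambda>1$.

**Remark 1** *The partitions we construct have parts of volume at least $B$. They therefore have no more parts than the cover has clusters, and our upper bounds also apply to the bounded-count problems of [8].*

## 2 Comparing covers and partitions for arbitrary clusters

We begin with a weighted variant of the example in [8].

**Lemma 2.1** *For every constant $\beta\ge3$, with parts of volume at most $\beta B$, the advantage can be:*

1. *$\Omega(\sqrt n)$ in planar graphs;*
2. *$\Omega(\sqrt n)$ in apex graphs with connected clusters;*
3. *$\Omega(n)$ in general graphs with connected clusters.*

**Proof:** Let $J$ be a square grid or a 3-regular expander on $N$ vertices, with unit weights and $N$ large. Every set $X$ of at most $N/2$ vertices has boundary at least $\iota|X|$. Here $\iota=\Omega(N^{-1/2})$ for the grid and $\iota=\Omega(1)$ for the expander.

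Add new vertices $x,y$ joined by an edge of weight $W=N/(10\beta)$, and let $B=2W+6$. For items 2 and 3, also join $x$ to every vertex of $J$ by an edge of weight $1/N$. The clusters $\{x,y,v\}$, for $v\in V(J)$, have conductance at most $5/(2W)=25\beta/N$.

A part of volume at most $\beta B$ contains at most $N/2$ vertices of $J$. The boundaries of the parts thus sum to at least $\iota N$, while $\mathrm{vol}(V)\le5N$. The advantage is at least $\iota N/(125\beta)$. Use the grid for items 1 and 2, and the expander for item 3. ■

All our upper bounds end with the following lemma. The first step of its proof is the repair step of [3].

**Lemma 2.2** *Let $R_1,\dots,R_m$ have volume at most $B$ and boundary at most $\rho B$. Suppose that $V$ has a partition into possibly empty sets $P_i\subseteq R_i$, with cut weight at most $\eta\,\mathrm{vol}(V)$. Then $V$ has a partition of value at most $\rho+4\eta$ whose parts have volume in $[B,3B)$.*

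**Proof:** Choose the sets $P_i\subseteq R_i$ to minimize the cut weight. Suppose we replace $P_i$ by $R_i$ and delete $R_i$ from the other parts. An edge that is cut afterwards either leaves $R_i$, or was already cut and has no end in $R_i$. The cut weight thus changes by at most $\delta(R_i)-\delta(P_i)$. By minimality, $\delta(P_i)\le\delta(R_i)\le\rho B$.

Put $\bar\eta=\sum_i\delta(P_i)/\mathrm{vol}(V)\le2\eta$ and $x_i=\delta(P_i)-\bar\eta\,\mathrm{vol}(P_i)$. The $x_i$ lie in $[-\bar\eta B,\rho B]$ and sum to zero. Order them by taking a negative term next when the current sum is positive, and a nonnegative term otherwise. All prefix sums then lie in $[-\bar\eta B,\rho B]$. So consecutive terms sum to at most $(\rho+\bar\eta)B$.

Scan the parts in this order, and close a group as soon as its volume reaches $B$. Attach any leftover parts to the last group. The union $Q$ of a group has volume in $[B,3B)$, and
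$$\delta(Q)\le\bar\eta\,\mathrm{vol}(Q)+(\rho+\bar\eta)B\le(\rho+4\eta)\,\mathrm{vol}(Q).\qquad ■$$

For the rest of this section and in Section 3, fix a cover $\mathcal S$ of value $\phi>0$. Put
$$c=\phi B,\qquad k=\mathrm{vol}(V)/B,\qquad \nu(X)=\phi\,\mathrm{vol}(X).$$
Then $\nu(V)=kc$, and $\delta(S)\le\nu(S)\le c$ for every cluster $S$.

The *cost* of a family of sets is the sum of their boundaries. A *weighting* is a function $\pi:V\to\mathbb R_{\ge0}$. A set $Y$ *separates* $\pi$ if every component of $G-Y$ has $\pi$-weight at most $\pi(V)/2$.

**Lemma 2.3** *Let $C\ge1$. Suppose that each weighting $\pi$ is assigned a family $\mathcal F_\pi$ such that:*

*(i) its members have volume at most $B$ and boundary at most $Cc$;*

*(ii) the union of its members separates $\pi$;*

*(iii) for any $N$ weightings, the union of their $N$ families has cost at most $Cc(k+N)$.*

*Then the advantage of $\mathcal S$ is at most $28C$.*

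**Proof:** Let $\theta=4Cc$. We maintain a family $\mathcal F$, initially empty, whose members have union $Y$. The *load* of $v\notin Y$ is $\theta\deg(v)/B+w(\{v\},Y)$. A component $X$ of $G-Y$ then has load
$$\ell(X)=\theta\,\mathrm{vol}(X)/B+\delta(X).$$
While some component $X$ has load above $\theta$, let $\pi$ be the load on $X$ and zero elsewhere, and add the members of $\mathcal F_\pi$ to $\mathcal F$.

Consider the potential $\Psi=\sum_X\max\{\ell(X)-\theta/2,0\}$, which is initially at most $\theta k$. First evaluate a round using the old loads. The chosen component breaks into pieces of load at most $\ell(X)/2$. Its contribution drops by at least $\theta/2$, whether none, one, or several of the pieces have load above $\theta/2$. The contributions of the other components do not increase. Updating the loads then raises $\Psi$ by at most the cost of the new members.

After $N$ rounds, therefore,
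$$N\theta/2\le\theta k+Cc(k+N),$$
which gives $N\le5k$. The final family has cost at most $6Cck$. Every final component has volume at most $B$ and boundary at most $\theta$.

Order $\mathcal F$ and assign each vertex of $Y$ to the first member containing it. Together with the components, this gives a partition in which every cut edge leaves a member of $\mathcal F$. Apply Lemma 2.2 with $\rho=4C\phi$ and $\eta=6C\phi$. ■

**Corollary 2.4** *Every cover has advantage $O(n)$. The advantage is $O(\sqrt n)$ in graphs excluding a fixed minor, and $O(1)$ in graphs excluding a fixed planar minor.*

**Proof:** If every weighting is separated by at most $s$ vertices, cover those vertices by $s$ clusters and apply Lemma 2.3 with $C=s$. We can always take $s=n$. With a fixed excluded minor, $s=O(\sqrt n)$ by [1]. With a fixed excluded planar minor, the treewidth is bounded [12], so $s=O(1)$. ■

## 3 Connected and cohesive clusters in minor-free graphs

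**Theorem 3.1** *Let $F$ be a fixed graph and let $G$ have no $F$ minor.*

*(i) If $F$ is an apex graph, every cover by connected clusters has advantage $O(1)$.*

*(ii) For arbitrary $F$, every cover by $\lambda$-cohesive clusters has advantage $O(\lambda)$.*

*The constants depend only on $F$.*

**Outline of the approach.** We construct the families required by Lemma 2.3. In each piece of a graph minor decomposition, we greedily choose a connected backbone of clusters that every vertex can reach at cost $O(c)$. The cost of the backbone is charged to the volume of disjoint clusters. Every vertex then has a path to a common root that is cheap outside the backbone, and a topological argument shows that a constant number of these paths form a separator. Cohesion is needed only to remove apex vertices, since it keeps the fragments of a cluster cheap after a deletion.

**The structure theorem.** A graph $H$ is *$a$-almost-embeddable* if there is a set $A$ of at most $a$ *apices* such that $H-A=H_0\cup H_1\cup\dots\cup H_s$, where $s\le a$ and the following hold.

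- $H_0$ is drawn in a surface of Euler genus at most $a$.
- The *vortices* $H_1,\dots,H_s$ are pairwise disjoint and are assigned pairwise disjoint closed discs.
- The disc of a vortex meets the drawing exactly in vertices $x_1,\dots,x_b$, in this order on its boundary. These *rim vertices* are exactly the vertices that the vortex shares with $H_0$.
- The vortex has a path decomposition with bags $W_1,\dots,W_b$ of size at most $a$, with $x_i\in W_i$.

The graph is *strongly* $a$-almost-embeddable if, in addition, every neighbor of an apex is an apex or lies in a vortex.

In a tree decomposition with bags $V_t$, the *adhesion sets* are the intersections of adjacent bags. The *torso* at $t$ is $G[V_t]$ with every adhesion set at $t$ made into a clique.

**Theorem 3.2** (Robertson and Seymour [13]; Dvořák and Thomas [4, Theorems 11 and 12]) *For every graph $F$ there is an $a\ge1$ such that every $F$-minor-free graph has a tree decomposition with adhesion sets of size at most $a$, whose torsos are subgraphs of $a$-almost-embeddable graphs. If $F$ is an apex graph, these graphs can be taken to be strongly $a$-almost-embeddable.*

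**Paths that need not form a tree.** Two connected sets *touch* if their union is connected. A *bramble* is a family of nonempty connected sets that pairwise touch.

**Lemma 3.3** *Let $J$ be a connected graph of Euler genus at most $g$, and let $z\in V(J)$. For each vertex $v$, let $Q_v$ be an arbitrary path from $v$ to $z$. For every bramble, the union of at most $2g+3$ of these paths meets all its members.*

**Proof:** We may assume that $J$ has an edge. Take a cellular embedding of Euler genus at most $g$. Add edges, allowing loops and parallel edges, until every facial walk has length at most 3.

Regard sets of edges and sets of faces as vectors over $\mathbb F_2$, and write $\partial$ for the boundary map from faces to edges. Its kernel consists of the empty set and the set of all faces. Its image has codimension at most $g$ in the cycle space.

For an edge $e=uv$, put $\gamma_e=Q_u+e+Q_v$. Every element $\Gamma$ of the cycle space equals $\sum_{e\in\Gamma}\gamma_e$. Hence at most $g$ of the $\gamma_e$ span a complement of the image of $\partial$. Let $Z$ be the vertex set of the at most $2g$ paths that define them. Let $\gamma'_e$ be the projection of $\gamma_e$ onto the image of $\partial$ along this complement. All ends of edges of $\gamma'_e$ lie in $Z\cup Q_u\cup Q_v$. By linearity, every face $f$ satisfies
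$$\sum_{e\in\partial f}\gamma'_e=\partial f. \tag{2}$$

Suppose the lemma fails. Then, for each face $f$, some member $X_f$ of the bramble avoids $Z$ and the paths of the corners of $f$.

Fix $e=uv$. Exactly two complementary sets of faces have boundary $\gamma'_e$. The members of the bramble that avoid $Z\cup Q_u\cup Q_v$ have a connected union, which is nonempty and contains no end of an edge of $\gamma'_e$. So all faces incident with that union belong to the same one of the two sets. Let $D_e$ be the other one.

By (2), the set $f+\sum_{e\in\partial f}D_e$ has zero boundary. It contains no face incident with $X_f$, so it is empty. Thus $f=\sum_{e\in\partial f}D_e$ for every face $f$. Sum this identity over all faces. Each $D_e$ occurs an even number of times, so the set of all faces is empty. This is a contradiction. ■

The next proof uses the standard replacement of vortex vertices by intervals of the rim, as in [4, Lemma 10].

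**Lemma 3.4** *Let $H$ be a connected subgraph of a strongly $a$-almost-embeddable graph, and let $z\in V(H)$. For each vertex $v$ of $H$, let $P_v$ be a path in $H$ from $v$ to $z$. For every bramble of $H$, the union of $O(a^2)$ of these paths meets all its members.*

**Proof:** First take the paths $P_u$ of the apices $u$ in $H$. It remains to meet the members that avoid $A$.

Form a graph $J$ from $H\cap H_0$ as follows. Add all rim vertices and the path $x_1\cdots x_b$ of each vortex. Add a new vertex $z^*$ adjacent to all rim vertices, and also to $z$ if $z\in V(H_0)$. We can draw one copy of $z^*$ in each disc and one beside $z$, and then identify the copies using at most $a$ handles. So $J$ has Euler genus at most $3a$.

For a rim vertex $v$, let $Q_v$ be the edge $vz^*$. For any other vertex $v\ne z^*$ of $J$, follow $P_v$ until it first reaches a rim vertex or $z$, and then step to $z^*$. This is a path $Q_v$ in $J$, because a vertex of $H_0$ outside the rims is incident only with edges of $H_0$. Each $Q_v$ contains at most one rim vertex.

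For a nonempty connected set $X$ of $H$ that avoids $A$, let $X^*$ consist of $X\cap V(H_0)$ and all rim vertices whose bags meet $X$. Each vortex vertex is replaced by an interval of the rim. Adjacent vertices of a vortex have intersecting intervals, and each rim vertex lies in its own interval. Hence $X^*$ is nonempty and connected in $J$. Since $(X\cup X')^*=X^*\cup X'^*$, the remaining members give a bramble of $J$.

By Lemma 3.3, at most $6a+3$ paths $Q_v$ meet all the sets $X^*$. If $Q_v$ meets $X^*$ outside the rims, then $P_v$ meets $X$. If it meets $X^*$ at a rim vertex $x_i$, then $X$ meets $W_i$, and hence meets some $P_u$ with $u\in W_i\cap V(H)$. So each $Q_v$ can be replaced by at most $a+1$ of the given paths. ■

**Proof of Theorem 3.1:** Take the decomposition of Theorem 3.2, with bags $V_t$ and torsos $H^t$. For a neighbor $s$ of a node $t$, let $D_{ts}$ be the union of the bags on the side of $s$, minus $V_t$. The *trace* of a set $X$ is $X\cap V_t$. If $X$ is connected in $G$, its trace is empty or connected in $H^t$. Indeed, a path that leaves $V_t$ returns through the same adhesion set.

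In case (i), put $K_t=\emptyset$ and $\lambda=1$. In case (ii), let $K_t$ be the union of at most $a$ clusters that cover the apices of $H^t$. In both cases $\delta(K_t)\le ac$, and $H^t-K_t$ is a subgraph of a strongly $a$-almost-embeddable graph.

A *region* at $t$ is a component $T$ of some $G[S\setminus K_t]$, with $S\in\mathcal S$, that meets $V_t$. The traces of the regions are connected and cover $H^t-K_t$. Every region satisfies
$$\delta(T)\le(a+1)c\qquad\text{and}\qquad\delta(T)\le\nu(T)+(1+\lambda)\,w(T,K_t). \tag{3}$$
The first bound holds because an edge leaving $T$ leaves $S$ or $K_t$. In case (i), the second holds because $T=S$. In case (ii), it follows from (1) and $w(T,S\setminus T)\le w(T,K_t)$.

*Step 1: regions with disjoint traces are cheap.* Consider a family of regions at $t$ with pairwise disjoint traces. A region that meets $D_{ts}$ also meets $V_t\cap V_s$. So at most $a$ members meet $D_{ts}$, and every vertex lies in at most $a$ members. Each member has $\nu(T)\le c$. By (3), the family has cost at most
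$$\Pi_t=\nu(V_t)+a\sum_s\min\{\nu(D_{ts}),c\}+(1+\lambda)a^2c .$$

*Step 2: the backbone.* Do the following in each component $H$ of $H^t-K_t$. Choose one region with its trace in $H$, call it a *witness*, and fix a vertex $z$ of its trace. Let $Z$ denote the union of the traces chosen so far in $H$. This set will remain connected.

A *chain* to a vertex $v\in V(H)\setminus Z$ is a sequence of regions $T_1,\dots,T_m$ such that the first trace touches $Z$, consecutive traces touch, and the last trace contains $v$. Suppose that all chains to some $v$ cost more than $2(a+1)c$. Take a cheapest one, with as few regions as possible, and choose all its regions.

By minimality, the traces of $T_2,\dots,T_m$ avoid the old set $Z$, and the traces of $T_i$ and $T_j$ are disjoint when $j\ge i+2$. By (3), $T_1$ carries less than half the cost. So among $T_2,\dots,T_m$, either the even-indexed or the odd-indexed regions carry at least a quarter of the cost. Declare these to be witnesses. Repeat as long as possible; each repetition enlarges $Z$.

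The witnesses in all components have pairwise disjoint traces. By Step 1, the chosen regions cost at most $4\Pi_t$. Let $\mathcal N_t$ consist of these regions and the clusters that form $K_t$. Each vertex $v$ of $H$ now has a path $P_v$ to $z$ in $H$ that is covered by $\mathcal N_t$ and a possibly empty chain of cost at most $2(a+1)c$.

*Step 3: the separators.* Given $\pi$, choose $t$ such that $\pi(D_{ts})\le\pi(V)/2$ for every neighbor $s$. Such a node exists because $D_{ts}$ and $D_{st}$ are disjoint: orient each tree edge away from a side of weight at most half, and take a sink.

Call a connected set of $G$ *heavy* if its weight exceeds $\pi(V)/2$. Every heavy set meets $V_t$, and any two heavy sets intersect. So the traces of the heavy sets that avoid $K_t$ form a bramble in one component of $H^t-K_t$. By Lemma 3.4, $O(a^2)$ paths $P_v$ meet all these traces.

Let $\mathcal F_\pi$ consist of $\mathcal N_t$ and the chains of these paths. Its union meets every heavy set, so it separates $\pi$. The chains cost $O(a^3c)$ in total.

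*Step 4: the total cost.* Given $N$ weightings, let $M$ be the set of nodes selected for them, so $|M|\le N$. Root the tree. Every vertex has $\nu$-weight at most $c$, since it lies in a cluster. A vertex of $V_t$ either has $t$ as its highest node or lies in the adhesion set with the parent of $t$. Hence
$$\sum_{t\in M}\nu(V_t)\le\nu(V)+ac|M|.$$

Next consider the pairs $(t,s)$ with $t\in M$ and $s$ adjacent to $t$.

- In at most $|M|$ pairs, $s$ is the parent of $t$.
- In at most $|M|$ pairs, $s$ is a child whose subtree meets $M$, because a highest node of $M$ in that subtree determines the pair.
- For the remaining pairs, the subtrees are pairwise disjoint, and so are the sets $D_{ts}$.

It follows that
$$\sum_{t\in M}\sum_s\min\{\nu(D_{ts}),c\}\le\nu(V)+2c|M|.$$
Since $\nu(V)=kc$, the union of the $N$ families costs $O(a^3\lambda)\,c\,(k+N)$. Lemma 2.3 applies with $C=O(a^3\lambda)$. ■

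## 4 Cohesive clusters in general graphs

### 4.1 The upper bound

We process the clusters in random order, giving each the vertices not yet taken. Cohesion bounds the weight of the edges going from a part to later parts in terms of the weight arriving from earlier parts. Adding these inequalities directly gives nothing, since every cut edge appears on both sides. We therefore multiply them by a decreasing function of time.

**Lemma 4.1** *A cover of value $\phi$ and overlap at most $r$ by $\lambda$-cohesive clusters has advantage at most $9h_\lambda(r)$.*

**Proof:** Give the clusters $S_i$ independent uniform times $\tau_i\in(0,1)$. Assign each vertex $v$ to the earliest cluster containing it, and let $\tau(v)$ be the time of that cluster. Let $P_i$ be the set assigned to $S_i$. Let $\mathrm{out}_i$ and $\mathrm{in}_i$ be the weights of the edges from $P_i$ to later and to earlier parts, respectively.

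Later parts avoid $S_i$, and $S_i\setminus P_i$ lies in earlier parts. So (1) with $T=P_i$ gives
$$\mathrm{out}_i-\lambda\,\mathrm{in}_i\le\phi\,\mathrm{vol}(P_i).$$
Put $\alpha=1-1/\lambda\in[0,1)$ and $\kappa(t)=\int_t^1s^{-1-\alpha}\,ds$. Multiply the inequality by $\kappa(\tau_i)\ge0$ and sum over $i$. If the ends of a cut edge $e$ have times $\tau_e^-<\tau_e^+$, the result is
$$\sum_{e\text{ cut}}w_e\big(\kappa(\tau_e^-)-\lambda\kappa(\tau_e^+)\big)\le\phi\sum_v\deg(v)\,\kappa(\tau(v)). \tag{4}$$

Fix an edge $e$ and consider the clusters that contain at least one of its ends. If there is only one, $e$ is never cut. Otherwise, let $\sigma_1<\sigma_2$ be their two smallest times. Whether $e$ is cut depends only on which of these clusters comes first, and this is independent of $(\sigma_1,\sigma_2)$. When $e$ is cut, $\tau_e^-=\sigma_1$ and $\tau_e^+\ge\sigma_2$.

The ratio $U=\sigma_1/\sigma_2$ is uniform on $(0,1)$ and independent of $\sigma_2$. Direct integration gives
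$$\kappa(Ut)=U^{-\alpha}\kappa(t)+\kappa(U),\qquad \mathbb E\,U^{-\alpha}=\mathbb E\,\kappa(U)=\lambda.$$
Hence $\mathbb E[\kappa(\sigma_1)-\lambda\kappa(\sigma_2)]=\lambda$. Since $\kappa$ is decreasing, the expected left side of (4) is at least $\lambda$ times the expected cut weight.

For the right side, $\Pr[\tau(v)<s]\le\min\{1,rs\}$. Therefore
$$\mathbb E\,\kappa(\tau(v))\le\int_0^1\min\{1,rs\}\,s^{-1-\alpha}\,ds=\lambda r^{\alpha}+\int_1^ru^{-1/\lambda}\,du\le2\lambda h_\lambda(r).$$
So some order has cut weight at most $2h_\lambda(r)\phi\,\mathrm{vol}(V)$. Lemma 2.2, with $\rho=\phi$, gives a partition of value at most $(1+8h_\lambda(r))\phi$. ■

### 4.2 The lower bounds

We verify cohesion in both constructions with the following criterion.

**Lemma 4.2** *Let a cluster $S$ be split into a sequence of levels, with every edge of $G[S]$ joining consecutive levels. Suppose that the vertices of a level all have the same weight to the previous level, the same weight to the next level, and the same weight to $V\setminus S$.*

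*Let $o_j$ be the weight from the levels up to $j$ to $V\setminus S$, and let $u_j$ be the volume of those levels. Let $b_j$ be the weight between levels $j$ and $j+1$. If $|o_j-\phi(S)u_j|\le\lambda b_j$ for every level $j$ except the last, then $S$ is $\lambda$-cohesive.*

*If the last level consists of leaves of $G$, the condition holds automatically for the level before it.*

**Proof:** Send a signed flow of $o_j-\phi(S)u_j$ from level $j$ to level $j+1$, spread in proportion to the edge weights. Each edge $e$ carries at most $\lambda w_e$. The expression $o_j-\phi(S)u_j$ vanishes at the last level. By regularity, each $v\in S$ has net outflow $w(\{v\},V\setminus S)-\phi(S)\deg(v)$. Summing over $v\in T$ gives (1).

If the last level consists of leaves, its volume is $b_j$, where $j$ is the preceding level, and it has no edge leaving $S$. Then $o_j-\phi(S)u_j=\phi(S)b_j\le b_j$. ■

**Lemma 4.3** *For every $\lambda\ge1$, $r\ge2$ and $\beta\ge3$, the lower bound of Theorem 1.2 holds.*

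**Proof:** Put $F_j=(j-1)^{1/\lambda}$ for $1\le j\le r$, and $W_j=F_j-F_{j-1}$ for $2\le j\le r$. Let $M=F_r^2/\min_jW_j$, so $M\ge F_r$. We let an integer $m$ tend to infinity, with all other parameters fixed.

For $1\le j\le r$, level $j$ consists of the $j$-subsets of $\{1,\dots,m\}$. For $j\ge2$, join each $j$-set to its $(j-1)$-subsets by edges of equal weight, with total weight $W_j$. Attach a leaf to each $r$-set by edges of equal weight, with total weight $M$. Then $\mathrm{vol}(V)=2(F_r+M)\le4M$.

*The cover.* Let $S_i$ consist of the sets containing $i$ and their leaves. The overlap is $r$. Put $B=\mathrm{vol}(S_i)$, so that
$$2Mr/m\le B\le r\,\mathrm{vol}(V)/m.$$
An edge leaves $S_i$ exactly when it deletes the element $i$. Hence $\delta(S_i)=F_r/m$ and $\phi=\phi(S_i)\le F_r/(2Mr)$.

In the notation of Lemma 4.2, for $j<r$,
$$o_j=F_j/m,\qquad b_j=jW_{j+1}/m,\qquad u_j\le2rF_r/m.$$
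Concavity gives $W_{j+1}\ge j^{1/\lambda-1}/\lambda$, so $o_j\le\lambda b_j$. The choice of $M$ gives $\phi u_j\le F_r^2/(Mm)\le b_j$. Thus $S_i$ is $\lambda$-cohesive.

*The partitions.* The volume of each level is independent of $m$ and is spread evenly over its vertices, while $B\to0$. So a part of volume at most $\beta B$ contains an $o(1)$ fraction of each level.

Fix $2\le j\le r$ and choose two random disjoint $j$-sets. They lie in different parts with probability $1-o(1)$. Transform one into the other by alternately deleting and inserting elements in random order. This path has $2j$ edges, each uniformly distributed among the edges between levels $j-1$ and $j$. Hence at least a $(1-o(1))/(2j)$ fraction of those edges is cut. The value of the partition, divided by $\phi$, is therefore at least
$$(1-o(1))\,\frac{r}{2F_r}\sum_{j=2}^r\frac{W_j}{j}. \tag{5}$$

For $s\in[j-1,j]$ with $j\ge2$, we have $F_j\ge s^{1/\lambda}/2$ and $j(j+1)\le6s^2$. Summation by parts and the substitution $s=r/u$ give
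$$\sum_{j=2}^r\frac{W_j}{j}\ge\sum_{j=2}^r\frac{F_j}{j(j+1)}\ge\frac1{12}\int_1^rs^{1/\lambda-2}\,ds=\frac{r^{1/\lambda-1}}{12}\int_1^ru^{-1/\lambda}\,du.$$
The last integral is at least $h_\lambda(r)-1\ge h_\lambda(r)/3$, and $F_r\le r^{1/\lambda}$. So (5) is at least $(1-o(1))h_\lambda(r)/72$. ■

Lemmas 4.1 and 4.3 prove Theorem 1.2. The graph just constructed is very large compared with $r$, so the bound in terms of $n$ needs a sparser example.

**Lemma 4.4** *For every constant $\beta\ge3$, there are unweighted graphs on at most $n$ vertices with a cover by cohesive clusters of value $O(1/\log n)$, in which every partition into sets of volume at most $\beta B$ has value at least $1/4$.*

**Proof:** We use the graphs of Lubotzky, Phillips and Sarnak [11]. For every large prime $q\equiv1\pmod4$ modulo which 101 is a non-residue, they give a connected 102-regular bipartite graph $J$ with sides $U_0,U_1$ of size $N=q(q^2-1)/2$. Its girth is at least $\log_{101}N$, and its eigenvalues other than $\pm102$ have absolute value at most $2\sqrt{101}$. Put $d=51$, and split $J$ into edge-disjoint $d$-regular spanning subgraphs $J_0,J_1$.

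Let $L=\lfloor\frac13\log_{101}N\rfloor$. For $0\le j\le L$, level $j$ is a copy of $U_{j\bmod2}$. For $j\ge1$, join levels $j-1$ and $j$ by a copy of $J_{j\bmod2}$. Attach $dL$ leaves to each vertex of level $L$. The total volume is $4dNL$. The primes $q$ are dense enough that we can take $L=\Theta(\log n)$ while using at most $n$ vertices.

*The cover.* For $x$ in level 0, let $S_x$ contain everything reachable from $x$ by going upward, including the leaves. These sets cover the graph. Upward paths between the levels project to non-backtracking walks in $J$, since successive edges come from $J_0$ and $J_1$ alternately. By the girth bound, distinct upward paths from $x$ have distinct ends.

Thus $S_x$ has $d^j$ vertices in level $j$. For $j\ge1$, each has one lower neighbor inside $S_x$ and $d-1$ outside. Put $B=\mathrm{vol}(S_x)=O(N^{1/3}L)$. We have $\delta(S_x)\le d^{L+1}$ and $B\ge2Ld^{L+1}$, so $\phi(S_x)\le1/(2L)$. For $j<L$,
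$$o_j=d^{j+1}-d,\qquad b_j=d^{j+1},\qquad u_j\le3d^{j+1}.$$
Both $o_j$ and $\phi(S_x)u_j$ lie in $[0,b_j]$. By Lemma 4.2, $S_x$ is cohesive.

*The partitions.* For large $N$, each part has at most $N/100$ vertices. Suppose a part has $p$ and $p'$ vertices in two consecutive levels. By the expander mixing lemma for $J$, the number of edges between those vertices is at most
$$102\,pp'/N+2\sqrt{101\,pp'}\le11(p+p').$$
So at most $22N$ of the $51N$ edges between the two levels are uncut. The cut weight is at least $dNL/2$, and some part has conductance at least $1/4$. ■

**Proof of Theorem 1.1:** Corollary 2.4 gives the first row and all polynomial upper bounds. Lemma 2.1 gives the polynomial lower bounds, and Theorem 3.1 gives the remaining constant entries. Every cover contains a subcover of at most $n$ clusters, so Lemma 4.1 bounds the advantage of cohesive clusters by $9(1+\ln n)$. Lemma 4.4 gives the matching lower bound. ■

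## 5 Conclusion

For min-max conductance, with a constant-factor relaxation of the budget, a polynomial advantage of overlap requires clusters that can be improved by discarding members. Without such clusters, the worst-case advantage is logarithmic in general graphs and constant in every proper minor-closed class.

Three questions remain open here. For fixed $\lambda>1$, we know the optimal dependence on the overlap but not on $n$. We do not know the optimal dependence on $\lambda$ in Theorem 3.1(ii). Finally, our parts may be disconnected, and it would be interesting to know whether the same bounds hold with connected parts.
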